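# Private Multi-Objective Submodular Maximization When Each Mechanism Reads Only $t$ of the $d$ Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the differentially private algorithms of Hou et al. can be improved. The task is to choose $k$ out of $n$ elements to maximize the minimum of $d$ monotone submodular functions of sensitivity 1, given by value oracles. Call an algorithm *$t$-local* if it adaptively composes private mechanisms that each read at most $t$ objectives. Their DP-MultiGreedy is 1-local and has ratio about $1-e^{-1/d}$. For fixed $t<d$, large $k$ and $n/k$, and $\varepsilon\le1$, we prove that $1-e^{-t/d}$ is a sharp threshold for $t$-local algorithms with $e^{o(k)}$ queries. Every fixed smaller ratio is attainable with additive error $O(k^2\log n/\varepsilon)$. Every fixed larger ratio forces error $\Omega(n/\varepsilon)$ under pure privacy, and $\Omega(\sqrt{nk}/\varepsilon)$ when $\delta\le\varepsilon\sqrt{k/n}$. With unlimited queries, these lower bounds hold above ratio $t/d$. They are then tight up to logarithms for fixed ratios between $t/d$ and $1-1/e$ when $\log n\ll k\le n^{1/3}$. The results extend to bicriteria algorithms.

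## 1 Introduction

Submodular functions model coverage, summarization, facility location, and other tasks with diminishing returns. When one solution must serve several groups, it is natural to maximize the utility of the worst-off group. This is *multi-objective submodular maximization* (MOSM). If the utilities come from personal data, the solution should also satisfy differential privacy (DP).

Hou et al. [1] gave two private algorithms for MOSM, both with additive error logarithmic in the size $n$ of the ground set. DP-MultiGreedy returns $k$ elements and has ratio $1-e^{-\lfloor k/d\rfloor/k}$. DP-Bicriteria returns $k\ln(d/\alpha)$ elements and has ratio $1-\alpha$.

The two algorithms access the data differently. Each private step of DP-MultiGreedy reads one objective, so it can be run by $d$ organizations that share only privatized messages. DP-Bicriteria combines all objectives before adding noise, so it needs a curator who sees them all.

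The ratio of DP-MultiGreedy looks improvable, since its analysis credits each element to one objective and ignores the second phase. We ask whether a better algorithm of the same kind exists, and what is gained by reading $t$ objectives at a time. We work with value oracles of sensitivity 1 and the $t$-local algorithms of Section 3. An algorithm may output $\ell\ge k$ elements. For fixed $d$, $t<d$ and $\ell/k$, large $k$ and $n/k$, and $\varepsilon\le 1$, our contributions are as follows.

- **A lower bound (Theorem 1).** A $t$-local algorithm whose ratio exceeds $t\ell/(dk)$ by a constant has error $\Omega(n/\varepsilon)$ under pure DP, and $\Omega(\sqrt{nk}/\varepsilon)$ if $\delta\le\varepsilon\sqrt{k/n}$. With $e^{o(k)}$ queries, the same holds above ratio $1-e^{-t\ell/(dk)}$. The hidden dependence on $d$ is $d^{-3t}$.
- **Matching algorithms (Theorem 2).** Every fixed ratio below $1-e^{-t\ell/(dk)}$ is attained in expectation by a $t$-local algorithm with $O(nk)$ queries and error $O(k^2\log n/\varepsilon)$. With unlimited queries and $\log n\ll k\le n^{1/3}$, 1-local algorithms attain every fixed ratio below $1-e^{-\ell/k}$ with error $\widetilde O(n/\varepsilon)$, or $\widetilde O(\sqrt{nk}/\varepsilon)$ if $\delta>0$.
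- **Consequences for [1].** The ratio of DP-MultiGreedy is asymptotically optimal among 1-local pure DP algorithms with $e^{o(k)}$ queries and error $o(n/\varepsilon)$. Matching the ratio and size of DP-Bicriteria with such error requires $t\ge(1-\alpha)d/\ln(d/\alpha)$, even with unlimited queries.

## 2 Related Work

**Multi-Objective Submodular Maximization:** Krause et al. [2] proved inapproximability for unrestricted $d$ and gave a bicriteria algorithm. For fixed $d$, Chekuri et al. [3] approach ratio $1-1/e$, which is optimal with polynomially many queries [4]. Our algorithms borrow from Udwani [5] the plan of removing large marginal gains and then applying multiplicative weights. The query-bounded case of Theorem 1 uses a hidden-set function in the style of [4, 6].

**Differentially Private Submodular Optimization:** Gupta et al. [7] proved an $\Omega(k\log(n/k)/\varepsilon)$ error bound, which the exponential mechanism over all feasible sets matches even for MOSM. A larger lower bound must therefore restrict the algorithm. Mitrovic et al. [8] analyzed DP-Greedy for objectives of bounded sensitivity. See [9] for a recent account. The proof of Lemma 1 in [1] gives each greedy step the whole privacy budget. Correcting this multiplies the additive terms by at most the number of steps and leaves the ratios unchanged. We do not use that lemma.

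**Multi-Party Privacy:** McGregor et al. [10] connected two-party DP to information cost. Lower bounds for selection that are polynomial in the number of candidates are known in the local [11] and pan-private [12] models. Asi et al. [13] derive a lower bound for selection with Gaussian aggregation from number-in-hand communication. For $t=1$, our problem is close to these works and to multi-party set disjointness, and our Lemma 1 extends the cut-and-paste argument of Bar-Yossef et al. [14].

For $t\ge2$ the views of the mechanisms overlap, and $t=d-1$ is the number-on-the-forehead pattern. The best randomized communication bound that we know for disjointness in that model has order $\sqrt n$ [15]. We obtain a linear bound by using privacy directly. Our smoothing step uses McShane's Lipschitz envelope [16] and a score-function calculation familiar from fingerprinting arguments [17].

## 3 Preliminaries

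**Multi-Objective Submodular Maximization:** Let $f_1,\dots,f_d$ be normalized monotone submodular functions on a set $V$ of size $n\ge k$. Write $F(S)=\min_i f_i(S)$ and $F^*=\max_{|S|\le k}F(S)$, and let $O$ be an optimal set of size $k$. Marginal gains are written $f(X\mid S)=f(S\cup X)-f(S)$. A query returns one value $f_i(S)$.

**Differential Privacy:** Distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$, and vice versa. Objectives have sensitivity 1: changing one tuple of the dataset changes each $f_i(S)$ by at most 1.

We use three standard mechanisms [18]. For sensitivity $\Delta$, the Laplace mechanism adds noise of scale $\Delta/\varepsilon$. The exponential mechanism over $J$ candidates loses at most $(2\Delta/\varepsilon)\ln(J/\eta)$ in score with probability $1-\eta$, and $O(\Delta\log J/\varepsilon)$ in expectation. For $\ell_2$-sensitivity $\Delta$, the Gaussian mechanism adds noise of standard deviation $O(\Delta\sqrt{\log(2/\delta)}/\varepsilon)$ to each coordinate.

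**Local Algorithms:** A *$t$-local algorithm* has one curator for each $t$-subset $W\subseteq[d]$. Curator $W$ has value oracles for $(f_i)_{i\in W}$, private coins, and private memory. The curators take turns posting bit strings on a public board, for any bounded number of turns. Real numbers are posted to sufficient precision. The board determines the next speaker and the output $S$, where $|S|\le\ell$.

The algorithm can be run with a separate input $f^W=(f_i^W)_{i\in W}$ for each curator. A transcript $\tau$ then has probability
$$\prod_W q_W(\tau,f^W),\tag{1}$$
where $q_W$ is the probability that curator $W$ makes its posts in $\tau$ when fed the other posts in $\tau$.

The algorithm has *budget $(\varepsilon,\delta)$* if its transcript distributions on $(f^W)_W$ and $(g^W)_W$ are $(\varepsilon,\delta)$-close whenever $|f_i^W(S)-g_i^W(S)|\le1$ for all $W,i,S$. The basic and advanced composition theorems give this property, since they allow each mechanism its own pair of neighboring inputs [18]. The model thus contains every adaptive composition of mechanisms that each query at most $t$ objectives and are private for all objectives of sensitivity 1. In particular, DP-MultiGreedy is 1-local with budget $(\varepsilon,0)$.

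For a signed measure $R$ on transcripts, let $\|R\|_1=\sum_\tau|R(\tau)|$. Let $\mathcal U$ be the family of nonempty subsets of $[d]$ of size at most $t$, so $|\mathcal U|\le d^t$.

## 4 The Lower Bound

In this section, we construct instances on which a $t$-local algorithm rarely selects an element that helps more than $t$ objectives.

### 4.1 The Hard Instances

**Instance Description:** Take disjoint blocks $V_1,\dots,V_B\subseteq V$ of size $N$. Elements outside the blocks have no value and are ignored. Let $c$ be a matrix with entries $c_{iv}\in[0,m]$, where $m>0$ is chosen later. Define
$$y_i(S)=\frac1m\sum_{b=1}^B\max_{v\in S\cap V_b}c_{iv},\qquad f_i^c(S)=km\,\varphi\!\left(\frac{y_i(S)}k\right).$$
An empty maximum is 0, and $\varphi$ is concave, nondecreasing and 1-Lipschitz with $\varphi(0)=0$. Each $f_i^c$ is monotone submodular and depends only on row $i$. Moreover,
$$|f_i^c(S)-f_i^{c'}(S)|\le\|c-c'\|,\qquad\text{where }\|c\|=\sum_b\max_{i\in[d],\,v\in V_b}|c_{iv}|.$$

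These objectives arise from datasets. Let a tuple be a real matrix of norm at most $1/2$, and let $c$ be the sum of the tuples, clipped entrywise to $[0,m]$. The sensitivity is at most 1. Any $c,c'$ with $\|c-c'\|\le1$ come from neighboring datasets: spread their midpoint over $\lceil2Bm\rceil$ tuples and add the tuple $\pm(c-c')/2$.

For $0<\eta\le1/4$, the distribution $\mathcal D_\eta$ draws the columns of $c$ independently:

- With probability $\eta$, the column is *planted* and equals $m\mathbf 1_{[d]}$.
- With probability $1/2-\eta$, it is zero.
- With probability $1/2$, it is a *decoy* $s\mathbf 1_U$, with $s\in[0,m]$ and $U\in\mathcal U$ uniform and independent.

Let $K$ be the set of planted elements. Fix a $t$-local algorithm with budget $(\varepsilon,\delta)$, where $\varepsilon\le1$. Let $P_c$ be its transcript distribution on $f^c$, and write $q_W(\tau,c)$ for the factors in (1).

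### 4.2 Theoretical Analysis

We first show that a planted column cannot be detected unless some $t$ or fewer of its entries can be.

**Lemma 1.** *For $U\subseteq[d]$, let $R_U$ be a finite measure of the form $R_U(\tau)=\prod_W r_W(\tau,U\cap W)$ with $r_W\ge0$. For every event $E$,*
$$R_{[d]}(E)\le R_\emptyset(E)+\|R_{[d]}\|_1-\|R_\emptyset\|_1+d^t\sum_{U\in\mathcal U}\|R_U-R_\emptyset\|_1 .$$

*Proof.* It suffices to prove the following inequality and sum it over $\tau\notin E$:
$$R_{[d]}(\tau)\ge R_\emptyset(\tau)-d^t\sum_{U\in\mathcal U}|R_U(\tau)-R_\emptyset(\tau)|.\tag{2}$$
If $R_U(\tau)=0$ for some $U\in\mathcal U\cup\{\emptyset\}$, the right side is nonpositive. Otherwise all the factors $r_W(\tau,\cdot)$ are positive. Put $x_U=R_U(\tau)/R_\emptyset(\tau)$.

The function $U\mapsto\ln x_U$ is a sum of functions of at most $t$ coordinates, so its Möbius coefficients of order above $t$ vanish. Hence
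$$\ln x_{[d]}=\sum_{U'\in\mathcal U}\sum_{U\subseteq U'}(-1)^{|U'\setminus U|}\ln x_U=\sum_{U\in\mathcal U}\kappa_U\ln x_U$$
for integers $\kappa_U$ with $|\kappa_U|\le d^t$. Both $x_U$ and $1/x_U$ are at least $\max\{0,1-|x_U-1|\}$. Therefore $x_{[d]}\ge1-\sum_U|\kappa_U||x_U-1|$, which gives (2). ∎

Next, we replace $P_c$ by a nearby family on which a typical decoy has little influence. The replacement must keep the product form. Call a family of finite measures $(R_c)$ *local* if $R_c(\tau)=\prod_W r_W(\tau,c)$, where $r_W\ge0$ depends only on the rows in $W$.

A *slice* is given by a set $H$ of columns, sets $U_v\in\mathcal U$ for $v\in H$, and fixed values for all other columns. Column $v\in H$ equals $s_v\mathbf 1_{U_v}$, where $s\in[0,m]^H$ varies. We write $\partial_v$ for the derivative in $s_v$.

**Lemma 2.** *(i) If $\delta=0$, there is a local family with $P_c\le R_c\le e^\varepsilon P_c$ such that each $R_c(\tau)$ is Lipschitz in $c$ and, almost everywhere on every slice,*
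$$\sum_{v\in H}\|\partial_vR_c\|_1\le3\varepsilon B.$$

*(ii) If $\delta\le\varepsilon/\sqrt N$, then for each block $b$ there is a local family of probability distributions $R_c$, each $(\varepsilon,\delta)$-close to $P_c$, such that each $R_c(\tau)$ is Lipschitz in the entries of block $b$ and, on every slice,*
$$\sum_{v\in H\cap V_b}\|\partial_vR_c\|_1\le13\,d^{t/2}\varepsilon\sqrt N.$$

*Proof.* (i) Discard the transcripts that have probability zero for every assignment of matrices to the curators. Any two assignments are connected by steps of norm at most 1, so all remaining factors $q_W(\tau,c)$ are positive. Define
$$\varepsilon_W(\tau)=\sup_{\|c-c'\|\le1}\ln\frac{q_W(\tau,c)}{q_W(\tau,c')}.$$
The pair $c,c'$ can be chosen separately for each curator, so $\sum_W\varepsilon_W(\tau)\le\varepsilon$. Set
$$r_W(\tau,c)=\sup_{c'}q_W(\tau,c')\,e^{-\varepsilon_W(\tau)\|c-c'\|}.$$
We may take $c'=c$ outside the rows in $W$, so $r_W$ depends only on those rows.

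Moving along the segment from $c$ to $c'$ gives $q_W(\tau,c')\le e^{\varepsilon_W(\tau)\lceil\|c-c'\|\rceil}q_W(\tau,c)$. Thus $q_W\le r_W\le e^{\varepsilon_W(\tau)}q_W$. Also, $\ln r_W(\tau,\cdot)$ is a supremum of $\varepsilon_W(\tau)$-Lipschitz functions. Consequently $R_c=\prod_Wr_W$ lies between $P_c$ and $e^\varepsilon P_c$, and $\ln R_c(\tau)$ is $\varepsilon$-Lipschitz in $c$.

On a slice, $\ln R_c(\tau)$ is $\varepsilon B$-Lipschitz in the $\ell_\infty$ norm of $s$. By Rademacher's theorem its gradient exists almost everywhere, and that gradient has $\ell_1$ norm at most $\varepsilon B$. Multiplying by $R_c(\tau)$ and summing over $\tau$ gives the bound $e^\varepsilon\varepsilon B\le3\varepsilon B$.

(ii) Let each curator $W$ add independent noise $u^W_{iv}$ to each entry with $i\in W$ and $v\in V_b$, and clip the result to $[0,m]$. The noise has density $\pi(x)=\frac{15}{16}(1-x^2)^2$ on $[-1,1]$, for which $\int(\pi')^2/\pi=10$.

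Let $A_u$ be the transcript distribution given the noise, and let $R_c=\mathbb E_uA_u$. This family is local because the curators' noises are independent. Each perturbation has norm at most 1, so every $A_u$, and hence $R_c$, is $(\varepsilon,\delta)$-close to $P_c$.

The density is continuously differentiable on $\mathbb R$, which gives the Lipschitz property. For $v\in H\cap V_b$, differentiating it gives
$$\partial_vR_c(\tau)=\mathbb E_u[A_u(\tau)\sigma_v],\qquad\sigma_v=-\sum_W\sum_{i\in W\cap U_v}\frac{\pi'(u^W_{iv})}{\pi(u^W_{iv})}.$$
The $\sigma_v$ are independent and centered, with variance at most $10t\binom dt\le10d^t$.

By closeness, we can write $A_u=P_c+A'_u+A''_u$ with $|A'_u(\tau)|\le2\varepsilon P_c(\tau)$ and $\|A''_u\|_1\le2\delta$. The term $P_c$ contributes zero to the derivative. Bessel's inequality and Cauchy–Schwarz give
$$\sum_{v\in H\cap V_b}\big|\mathbb E_u[A'_u(\tau)\sigma_v]\big|\le\sqrt{10d^tN}\cdot2\varepsilon P_c(\tau).$$
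The term $A''_u$ contributes at most $2\delta\sqrt{10d^t}$ to each $\|\partial_vR_c\|_1$. The total is at most $2\sqrt{10d^t}(\varepsilon\sqrt N+\delta N)\le13d^{t/2}\varepsilon\sqrt N$. ∎

The measures in part (i) are not normalized. We control the change in their total mass by varying the planting rate.

**Lemma 3.** *Let $0<\eta_0\le1/8$. Put $\nu=1$ if $\delta=0$, and $\nu=\sqrt N$ if $0<\delta\le\varepsilon/\sqrt N$. There is $\eta\in[\eta_0,2\eta_0]$ such that, for $c\sim\mathcal D_\eta$,*
$$\mathbb E|S\cap K|\le4+80\eta_0\left(\ell+B\sqrt N+d^{3t}\varepsilon mB\nu\right).$$

*Proof.* Let $c^{v,U}$ be $c$ with column $v$ replaced by $m\mathbf 1_U$, and let $E_v$ be the event $v\in S$. The columns are independent, and each is zero with probability at least $1/4$. Hence
$$\mathbb E|S\cap K|=\eta\sum_v\mathbb E\,P_{c^{v,[d]}}(E_v),\qquad\sum_v\mathbb E\,P_{c^{v,\emptyset}}(E_v)\le4\ell.\tag{3}$$

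Take $R$ from Lemma 2, using the block of $v$ in case (ii). Integrating along the segment from $0$ to $m\mathbf 1_U$ and averaging over $U$ gives
$$d^t\sum_{U\in\mathcal U}\mathbb E\|R_{c^{v,U}}-R_{c^{v,\emptyset}}\|_1\le2d^{2t}m\,\mathbb E\big[\mathbf 1\{v\text{ is a decoy}\}\,\|\partial_vR_c\|_1\big].\tag{4}$$
Given the types of all columns and the supports of the decoys, $c$ is uniform on a slice. So Lemma 2 bounds the sum of (4) over $v$. We now apply Lemma 1 to $(R_{c^{v,U}})_U$ and $E_v$ for each $v$.

Suppose $\delta=0$. The function $z(\eta)=\mathbb E_{c\sim\mathcal D_\eta}\|R_c\|_1$ is a polynomial with values in $[1,e]$, and
$$z'(\eta)=\sum_v\mathbb E\big[\|R_{c^{v,[d]}}\|_1-\|R_{c^{v,\emptyset}}\|_1\big].$$
By the mean value theorem, some $\eta\in[\eta_0,2\eta_0]$ has $z'(\eta)\le2/\eta_0$. For this $\eta$, Lemma 1 with (3) and (4) yields
$$\mathbb E|S\cap K|\le2\eta_0\left(4e\ell+2/\eta_0+6d^{2t}\varepsilon mB\right).$$

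Suppose $\delta>0$, and take $\eta=\eta_0$. The total masses in Lemma 1 now cancel. Passing from $P$ to $R$ at $c^{v,[d]}$, and back at $c^{v,\emptyset}$, gives
$$\mathbb E|S\cap K|\le\eta_0\left((1+e)\delta BN+4e^2\ell+26e\,d^{5t/2}\varepsilon mB\sqrt N\right).$$
Since $\delta N\le\sqrt N$, both cases imply the claim. ∎

We now choose the parameters and prove the main result.

**Theorem 1.** *There are absolute constants $C,c_0>0$ with the following property. Let $1\le t<d$, $\gamma,\varepsilon\in(0,1]$, $\ell\ge k\ge C\gamma^{-3}$ and $n\ge C\gamma^{-12}\ell$. Consider a $t$-local algorithm with budget $(\varepsilon,\delta)$, where $\delta\le\varepsilon\sqrt{k/n}$, and put*
$$M=\frac{c_0\gamma^7}{d^{3t}\varepsilon}\cdot\begin{cases}n&\text{if }\delta=0,\\ \sqrt{nk}&\text{if }\delta>0.\end{cases}$$
*Suppose that either*

*(i) $\rho=t\ell/(dk)$, or*

*(ii) $\rho=1-e^{-t\ell/(dk)}$ and the algorithm always makes at most $e^{c_0\gamma^2k}$ queries.*

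*Then there is an instance with $F^*\ge M$ on which*
$$\Pr[F(S)>(\rho+\gamma)F^*]\le\gamma\qquad\text{and}\qquad\mathbb E F(S)\le(\rho+2\gamma)F^*.$$
*In particular, a guarantee $F(S)\ge(\rho+3\gamma)F^*-\xi$, in expectation or with probability greater than $\gamma$, requires $\xi\ge\gamma M$.*

*Proof.* Set
$$\theta=\frac1{\lceil3/\gamma\rceil},\quad B=\frac{4k}{\theta^2},\quad N=\left\lfloor\frac nB\right\rfloor,\quad\eta_0=\frac1{\theta N},\quad m=\frac{\theta^5N}{1280\,d^{3t}\varepsilon\nu}.$$
Then $\gamma/4\le\theta\le\gamma/3$, $\delta\le\varepsilon/\sqrt N$, and $km/2\ge M$ for small $c_0$.

The last of the four terms in Lemma 3 equals $\theta^2k/4$. The other three are $4$, $80\ell/(\theta N)$ and $320k/(\theta^3\sqrt N)$. For large $C$, each is at most $\theta^2k/4$, and $\eta_0\le1/8$. Thus, for any admissible $\varphi$, some $\eta\ge\eta_0$ gives $\mathbb E|S\cap K|\le\theta^2k$.

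Call a block *full* if it contains a planted element. A block fails to be full with probability at most $e^{-1/\theta}<1/4$. By Markov's inequality, at least $B/2$ blocks are full with probability at least $1/2$. We can therefore fix a matrix $c$ with at least $B/2$ full blocks on which $\mathbb E|S\cap K|\le2\theta^2k$.

With probability at least $1-2\theta$, we have $|S\cap K|\le\theta k$. Every column outside $K$ has at most $t$ nonzero entries, so in this event
$$\min_i y_i(S)\le\frac1d\sum_iy_i(S)\le\frac{t\ell}d+\theta k.\tag{5}$$

*Case (i).* Take $\varphi(u)=\min\{u,1\}$. Planted elements from $k$ full blocks give $F^*=km$. By (5), $F(S)\le(\rho+\theta)F^*$ with probability at least $1-2\theta$.

*Case (ii).* Take $\varphi(u)=\min\{1-\theta,1-e^{-u}\}$. We hide a better solution inside $f^c$. Divide $B/2$ full blocks into $k$ groups of size $2/\theta^2$. Let $Z$ contain one uniformly random block from each group, chosen independently. Let $x_i(S)\in[0,k]$ be the contribution of these blocks to $y_i(S)$. Define
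$$\psi(u)=\begin{cases}e^{-u}&0\le u\le\theta,\\e^{-\theta}(1+\theta-u)&\theta<u\le1,\end{cases}$$
$$f_i^Z(S)=km\min\left\{1-\theta,\ 1-\psi\!\left(\frac{x_i(S)}k\right)e^{-(y_i(S)-x_i(S))/k}\right\}.$$

Both $x_i$ and $y_i-x_i$ are monotone submodular, and $\psi$ is nonnegative, decreasing and convex. The two factors in the product are therefore nonnegative, nonincreasing and supermodular, and so is the product. Hence $f_i^Z$ is normalized, monotone and submodular. Its sensitivity is at most 1 because $\psi\le1$ and $|\psi'|\le1$. Since $\psi(1)\le\theta$, one planted element from each block of $Z$ gives $F^*=(1-\theta)km$ for this instance.

Fix $i$ and $S$. If $y_i(S)\ge k/\theta$, then $f_i^c(S)=f_i^Z(S)=(1-\theta)km$, because $\psi(u)\le e^{-u}$. Otherwise $x_i(S)$ is a sum of $k$ independent variables in $[0,1]$ with total mean at most $\theta k/2$. By Hoeffding's inequality, $x_i(S)\le\theta k$ except with probability $e^{-\theta^2k/2}$, and then again $f_i^Z(S)=f_i^c(S)$.

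Run the algorithm on $f^c$. Its queries and output are independent of $Z$. Count the pair $(i,S)$, with $S$ the output and $i$ minimizing $y_i(S)$, as one more query. The probability that $f^Z$ and $f^c$ disagree on any query is at most
$$\big(e^{c_0\gamma^2k}+1\big)e^{-\theta^2k/2}\le\theta$$
for $c_0\le1/64$ and large $C$. If they agree, the same coins produce the same output on $f^Z$. By (5), there is thus a fixed $Z$ such that on $f^Z$, with probability at least $1-3\theta$,
$$\frac{F(S)}{F^*}\le\frac{\rho+\theta}{1-\theta}\le\rho+3\theta.$$

In both cases $F^*\ge M$ and no set has value above $F^*$. The bound on the expectation follows. ∎

## 5 Algorithms

In this section, we match the threshold in Theorem 1(ii) and the error bounds in Theorem 1(i).

Fix $d$, $\gamma\in(0,1)$ and $\beta\ge1$. Assume $k\le\ell\le\beta k$ and $\varepsilon\le1$, and put $\theta=\gamma/10$. Constants may now depend on $d,\gamma,\beta$. We may assume that $F^*$ exceeds a large constant times the claimed order of the error, since otherwise the guarantee is trivial. In particular, $F^*$ is a large multiple of $k^2\log n/\varepsilon$.

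### 5.1 A Two-Phase Framework

**Algorithm Description:** The first phase spends budget $\varepsilon/2$ to bound the marginal gains. For each $i$, it runs DP-Greedy [8] on $f_i$ for $k_1=\lfloor\theta k/d\rfloor$ steps. Each step applies the exponential mechanism to the marginal gains. Let $A_i$ be the result, and publish a Laplace estimate $\hat f_i$ of $f_i(A_i)$. Put $S_0=\bigcup_iA_i$.

With probability at least $1-\theta$, all selection and estimation errors are at most some $\zeta=O(k\log n/\varepsilon)$. We condition on any such outcome. Submodularity gives, for all $i$ and $v$,
$$f_i(v\mid A_i)\le f_i(A_i)/k_1+\zeta,\qquad F^*\le(1+k/k_1)f_i(A_i)+k\zeta.$$
Also, $\min_if_i(A_i)\le F(S_0)\le F^*$. Hence the public number
$$L=(1+k/k_1)\max\{0,\min_i\hat f_i+\zeta\}+k\zeta$$
satisfies $F^*\le L=O(F^*)$.

Let $g_i=\min\{f_i,L\}$, so that $g_i(O)\ge F^*$. At supersets of $S_0$, every single-element marginal gain of $g_i$ is at most $G=2L/k_1=O(F^*/k)$. Indeed, it is zero if $f_i(A_i)\ge L$, and at most $L/k_1+\zeta$ otherwise.

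The second phase has $T$ rounds. Round $j$ adds at most $s$ elements to $S_{j-1}$ to form $S_j$, where $|S_0|+sT\le\ell$. Choose $\lambda=C_1/L$, with the constant $C_1$ large enough that $(\ln d)/\lambda\le\theta F^*$.

Each round starts by publishing Laplace estimates $\hat g_i$ of $g_i(S_{j-1})$, with total budget $\varepsilon/4$ over all rounds. They define a probability vector $w^j_i\propto e^{-\lambda\hat g_i}$ and a function $g^j=\sum_iw^j_ig_i$. The remaining budget $\varepsilon/4$ is used to choose the new elements, as specified in Section 5.2. The output is $S_T$.

**Theoretical Analysis:** The next lemma turns progress on the weighted sums into progress on the minimum.

**Lemma 4.** *Suppose that $T$ and $\varepsilon F^*/T$ exceed a sufficiently large constant. Let $\kappa\in(0,1)$ and $\xi_1,\dots,\xi_T\in\mathbb R$ satisfy*
$$\mathbb E[g^j(S_j)-g^j(S_{j-1})]\ge\kappa\big(F^*-\mathbb Eg^j(S_{j-1})-\xi_j\big)\quad\text{for all }j.\tag{6}$$
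*Then*
$$\mathbb EF(S_T)\ge(1-e^{-\kappa T}-3\theta)F^*-\kappa\sum_j(1-\kappa)^{T-j}\xi_j.$$

*Proof.* Let $\Phi(S)=-\lambda^{-1}\ln\sum_ie^{-\lambda g_i(S)}$, so that $-\theta F^*\le\Phi(S)\le F(S)$. Its gradient with respect to the values $g_i(S_{j-1})$ is the probability vector $\omega_i\propto e^{-\lambda g_i(S_{j-1})}$. The entropy of $\omega$ is at most $\ln d$, so
$$\sum_i\omega_ig_i(S_{j-1})\le\Phi(S_{j-1})+\theta F^*.$$
Moreover, $\|w^j-\omega\|_1\le2\lambda\max_i|\hat g_i-g_i(S_{j-1})|$, which has expectation $O(\lambda T/\varepsilon)$. Thus
$$\mathbb Eg^j(S_{j-1})\le\mathbb E\Phi(S_{j-1})+\theta F^*+O(T/\varepsilon).$$

In one round each $g_i$ grows by at most $sG=O(F^*/T)$, so the second-order Taylor remainder of $\Phi$ is at most $\lambda(sG)^2$ in absolute value. Hence
$$\mathbb E[\Phi(S_j)-\Phi(S_{j-1})]\ge\mathbb E[g^j(S_j)-g^j(S_{j-1})]-O(F^*/T^2+1/\varepsilon).$$
With $D_j=F^*-\mathbb E\Phi(S_j)$, inequality (6) gives
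$$D_j\le(1-\kappa)D_{j-1}+\kappa\big(\xi_j+\theta F^*+O(T/\varepsilon)\big)+O(F^*/T^2+1/\varepsilon).$$
Unroll this from $D_0\le(1+\theta)F^*$. The $O(\cdot)$ terms total $O(F^*/T+T/\varepsilon)\le\theta F^*$, which proves the claim. ∎

### 5.2 The Selection Rules

**Theorem 2.** *There is $k_0=k_0(d,\gamma,\beta)$ such that the following hold for $k\le\ell\le\beta k$ and $\varepsilon\in(0,1]$.*

*(i) If $k\ge k_0$ and $1\le t\le d$, a $t$-local algorithm with budget $(\varepsilon,0)$ and $O(nk)$ queries achieves*
$$\mathbb EF(S)\ge\big(1-e^{-t\ell/(dk)}-\gamma\big)F^*-O(k^2\log n/\varepsilon).$$

*(ii) If $k\ge k_0\log n$, there are 1-local algorithms, with no bound on their queries, that achieve $\mathbb EF(S)\ge(1-e^{-\ell/k}-\gamma)F^*-\xi$. For budget $(\varepsilon,0)$ and for budget $(\varepsilon,\delta)$ with $0<\delta<1$, respectively,*
$$\xi=O\!\left(\frac{(n+k^2)\log n}\varepsilon\right),\qquad\xi=O\!\left(\frac{(\sqrt{nk\log(n/\delta)}+k^2)\log n}\varepsilon\right).$$

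*Proof.* The budgets follow from basic composition, so we only analyze utility.

(i) Take $s=1$ and $T=\ell-\lfloor\theta k\rfloor$. In round $j$, a uniformly random curator $W$ selects an element by the exponential mechanism with budget $\varepsilon/(4T)$ and score $\sum_{i\in W}w_i^jg_i(v\mid S_{j-1})$. This score has sensitivity at most 2.

Averaging over $v\in O$ shows that the best score is at least $\frac1k\sum_{i\in W}w^j_i(F^*-g_i(S_{j-1}))$. Averaging over $W$ then gives (6) with $\kappa=t/(dk)$ and $\xi_j=O(k^2\log n/\varepsilon)\le\theta F^*$. Since $\kappa T\ge t\ell/(dk)-\theta$, Lemma 4 gives ratio $1-e^{-t\ell/(dk)}-5\theta$. Failure of the first phase costs at most another $\theta$.

(ii) Take $T=\lceil C_2\log n\rceil$ for a large constant $C_2$, and let $s=\lfloor(\ell-\theta k)/T\rfloor$ and $\kappa=s/k$. For large $k_0$, we have $\kappa T\ge\ell/k-2\theta$.

Round $j$ draws $s$ elements independently from a public distribution $\mu_j$ on $V$. Each curator $i$ then publishes a vector $r_{ij}\in[0,G]^V$. Put $r_j=\sum_iw_i^jr_{ij}$, and write $r(X)=\sum_{v\in X}r(v)$.

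The distributions $\mu_j$ are produced by Hedge [19] on the gains $(1-\kappa)^{T-j}r_j$. For any sequence of gains in $[0,G]$, Hedge has regret $O(G\sqrt{T\log n})$ against every element. Summing over $O$ gives
$$\kappa\sum_j(1-\kappa)^{T-j}\big(r_j(O)-k\langle\mu_j,r_j\rangle\big)\le O\big(F^*\sqrt{\log n/T}\big)\le\theta F^*.\tag{7}$$

Let $a_{ij}(v)=g_i(v\mid S_j)$. We will publish $r_{ij}$ so that, conditionally on the preceding history,
$$k\langle\mu_j,a_{ij}\rangle\ge F^*-g_i(S_j)-\mathbb E\big[r_{ij}(O)-k\langle\mu_j,r_{ij}\rangle\big]-2\theta F^*.\tag{8}$$

This suffices. By submodularity, round $j$ increases $g^j$ in expectation by at least $s\,\mathbb E\sum_iw_i^j\langle\mu_j,a_{ij}\rangle$. Also, $g_i(S_j)-g_i(S_{j-1})\le sG\le\theta F^*$. Hence (6) holds with
$$\xi_j=\mathbb E[r_j(O)-k\langle\mu_j,r_j\rangle]+3\theta F^*.$$
Lemma 4 and (7) give ratio $1-e^{-\ell/k}-9\theta$, and the first phase costs at most another $\theta$.

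It remains to establish (8). Fix a constant integer $p\ge2$ with $kG/p\le\theta F^*$.

*Pure DP.* Choose $r_{ij}$ from the grid $\{0,G/p,\dots,G\}^V$ by the exponential mechanism with budget $\varepsilon/(4dT)$, minimizing
$$\operatorname{cost}(r)=k\langle\mu_j,r\rangle+\max_{|X|\le k}\big(g_i(X\mid S_j)-r(X)\big).$$
The cost has sensitivity at most 2. By submodularity, rounding $a_{ij}$ up to the grid gives cost at most $k\langle\mu_j,a_{ij}\rangle+\theta F^*$. The mechanism loses $O(nT/\varepsilon)\le\theta F^*$ in expectation. Taking $X=O$ in the cost proves (8).

*Approximate DP.* Let $Y$ contain each element independently with probability $q=k/(pn)$, and define
$$\bar a(v)=\mathbb E_Y\,g_i(v\mid S_j\cup Y)=q^{-1}\,\mathbb E_Y\big[g_i(S_j\cup Y)(\mathbf 1\{v\in Y\}-q)\big].$$
Submodularity gives $0\le\bar a\le a_{ij}$ and
$$\bar a(O)\ge F^*-\mathbb E_Yg_i(S_j\cup Y)\ge F^*-g_i(S_j)-kG/p.$$
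The variables $\mathbf 1\{v\in Y\}-q$ are orthogonal and have variance at most $q$. By Bessel's inequality, $\bar a$ has $\ell_2$-sensitivity at most $q^{-1/2}$.

Publish $\bar a$ by the Gaussian mechanism with budget $(\varepsilon/(4dT),\delta/(dT))$, and clip to $[0,G]$ to obtain $r_{ij}$. Each coordinate has expected absolute error at most $\sigma=O(T\sqrt{(n/k)\log(n/\delta)}/\varepsilon)$. The expectation in (8) therefore differs from its value at $\bar a$ by at most $2k\sigma\le\theta F^*$. This proves (8). ∎

## 6 Conclusion

For fixed $t<d$ and large $k$, we showed that $1-e^{-t/d}$ is the threshold ratio for $t$-local algorithms with $e^{o(k)}$ queries. Below it, the error can be logarithmic in $n$. Above it, the error must be linear in $n$ under pure DP. The case $t=1$ gives the ratio of DP-MultiGreedy.

Two questions remain open. First, our lower bound uses value-oracle access and general objectives of sensitivity 1, as in the theorems of [1]. It does not cover algorithms that inspect individual records, or that are private only for sums of per-user functions such as coverage. Second, with unlimited queries, our results place the threshold between $1-e^{-t/d}$ and $t/d$, and we have not determined it for every $t$.
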